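# Paging and task systems against an adversary who sees hits and misses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Randomized on-line algorithms owe their small competitive ratios to an adversary who learns nothing about their coin flips. The client of a cache, however, can tell a hit from a miss. This paper asks what randomization is still worth when the adversary receives that one bit after each request.

For ordinary paging nothing is lost, and the best ratio remains $H_k$. For weighted paging it rises from $\Theta(\log k)$ to exactly $k$, the deterministic ratio. Between these extremes, with $\ell\le k$ distinct weights, the best ratio is
$$\sum_{i=1}^k \frac1{\lceil i/\ell\rceil}$$
up to an additive $\ell^2/k$. For task systems on $n$ states the same bit raises the ratio from polylogarithmic to linear, already on a tree with two levels.

## 1 Motivation

A system that serves requests is usually watched by whoever makes them. Consider a search engine that caches its answers, some of which are much more expensive to recompute than others. A client cannot inspect the cache, but it notices whether an answer comes back at once, and its next query may depend on this. Can a randomized eviction policy be trusted here?

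The two standard adversaries do not settle the matter. The *oblivious* adversary sees nothing, and against it logarithmic ratios are possible. The *adaptive* adversary sees the whole cache, and against it randomization is useless. Our client sees only how its own requests fared.

The question comes from Burch's thesis proposal on expert advice and task systems [Bur99]. A footnote there contrasts two versions of the algorithm Rand-Halving. One stays with its expert until that expert errs, and it is analyzed under obliviousness. The other withstands an adaptive adversary but keeps moving, which a task system cannot afford. In fact the first version needs less than obliviousness: it is unharmed if the adversary is told of each of its mistakes (Section 2.3). We ask how far this immunity extends along the path the proposal takes, from experts to the uniform metric and on to general metrics.

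It extends to the uniform metric and then breaks down. In weighted paging, each widely separated weight contributes a harmonic number of its own to the ratio. In some metric spaces, ignoring the distances altogether is within a constant factor of the best policy.

## 2 Background

This section defines the problems and the adversary, treats the simplest case, and reviews earlier work.

### 2.1 Servers, paging, and task systems

In the *$k$-server problem* we control $k$ servers in a finite metric space, initially on distinct points. Each request names a point that a server must reach, and we pay for distance traveled. The request is a *hit* if a server is already there when it arrives, and a *miss* otherwise.

In *weighted paging* we have a cache of $k$ pages, initially full, and loading page $p$ costs $w(p)>0$. Up to an additive constant, this is the server problem for the star metric $d(p,q)=(w(p)+w(q))/2$. The pages of one weight form a *class*. We write $w_j$ for the weight of class $j$ and $w_{\max}$ for the largest weight.

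An algorithm may move between requests and may leave cache slots empty. It is *full* if its servers always occupy $k$ distinct points. It is *lazy* if it moves only on a miss, and then moves one server to the request. Lazy algorithms are full.

On $n=k+1$ points a full algorithm leaves exactly one point uncovered, called the *hole*. Taking the hole as the state gives a metrical task system in which each task costs $\infty$ in one state and $0$ elsewhere. A miss means that the task struck the occupied state.

### 2.2 The timing adversary

A *timing adversary* knows the algorithm and learns, after each request, whether it was a hit. It chooses each request, and when to stop, from these bits and its own coins. The expected number of requests must be finite. Algorithm $A$ has *ratio* $\rho$ if the random sequence $\sigma$ produced by any such adversary satisfies
$$\mathbf E[cost_A(\sigma)]\le \rho\cdot \mathbf E[cost_{\rm OPT}(\sigma)]+\zeta .$$
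The constant $\zeta$ may depend on the instance but not on the adversary. In proofs, $\zeta$ stands for any constant independent of the length of the run.

Laziness can no longer be assumed for free. By prefetching, or by leaving a cheap page out as a decoy, an algorithm changes what the adversary sees. Our algorithm is lazy, while our main lower bound allows all such tricks.

### 2.3 Noiseless experts

Suppose $n$ experts have losses in $\{0,1\}$ and one of them never errs. Rand-Halving follows a random expert. When that expert errs, it moves to a random *survivor*, an expert with no errors so far. The following observation is easy, but it isolates the property we need later.

**Theorem 1** *If the adversary learns after each round whether Rand-Halving erred, the expected loss is still at most $H_n-1$, where $H_n=\sum_{i=1}^n 1/i$.*

**Proof.** Given all the bits so far, the current expert is uniform among the survivors. This holds by induction: conditioning on no error restricts a uniform distribution to the new survivors, and after an error the algorithm draws from them afresh. So if $v$ of $u$ survivors err, the conditional expected loss is $v/u\le H_u-H_{u-v}$. These bounds telescope. ■

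Thus a bit is harmless if both of its values lead to the same distribution over the algorithm's next state.

### 2.4 Previous work

Against an oblivious adversary the optimal paging ratio is $H_k$ [FKL+91, MS91]. Bansal, Buchbinder, and Naor obtain $O(\log k)$ for arbitrary weights [BBN12]. For task systems, the polylogarithmic bound of Bartal *et al* [BBBT97] has been improved to $O(\log^2 n)$ [BCLL21], which is optimal [BCR23].

Against an adaptive adversary who pays the off-line optimum, randomization does not help [BDBK+94]. The ratio is then $k$ for weighted paging, attained by lazy deterministic algorithms [MMS90, CKPV91, You94], and $2n-1$ for task systems [BLS92]. These deterministic guarantees appear to be the best previously stated that apply to a timing adversary.

The closest question we know is due to Bubeck and Rabani [BR20]. They propose an adversary whose information about the current state is capped at $b$ bits, a cap that can rule out perfect recall. Our adversary receives one fixed signal and remembers everything.

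Our algorithm borrows two components.

- Within a class it is, in substance, McGeoch and Sleator's partitioning algorithm, with their harmonic potential [MS91].
- Its rule for choosing a class, and the potential in Lemma 5, follow Bansal, Coester, Kumar, Purohit, and Vee [BCK+22]. Their deterministic algorithm is $\ell$-competitive when it is told which cached page of each class will be needed last.

What is new in the upper bound is that partitioning can replace those predictions, that the combination leaks nothing useful, and that its cost can be charged to the sizes of the classes. The lower bounds are also new, though they use the familiar coupon-collector estimate of the off-line cost.

## 3 Results

Define
$$H_{k,\ell}=\sum_{i=1}^k\frac1{\lceil i/\ell\rceil}=\max\Big\{\sum_{j=1}^\ell H_{k_j}\;:\;k_1+\dots+k_\ell=k\Big\},$$
where $H_0=0$. The maximum occurs when the $k_j$ are as equal as possible, because the increments of $H$ decrease. Note that $H_{k,1}=H_k$ and $H_{k,k}=k$.

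For $1\le\ell\le k$, let $\rho(k,\ell)$ be the supremum, over weighted paging instances with at most $\ell$ classes, of the best ratio against timing adversaries. Sections 3.1 and 3.2, together with the deterministic bound of $k$, prove
$$H_{k,\ell}\;\le\;\rho(k,\ell)\;\le\;\min\{k,\ \ell H_k,\ H_{k+\ell,\ell}\}\;\le\;H_{k,\ell}+\frac{\ell^2}{k}.\tag{1}$$
The last inequality holds because $H_{k+\ell,\ell}$ has $\ell$ additional terms, each at most $\ell/k$.

**Remark.** The bounds coincide at $\ell=1$ and at $\ell=k$. In general they give
$$\rho(k,\ell)=\ell\,(\ln(k/\ell)+\gamma)+O(\ell^2/k),$$
where $\gamma$ is Euler's constant. The error tends to zero when $\ell=o(\sqrt k)$.

### 3.1 An algorithm for $\ell$ weights

For each class we keep a *record*, consisting of a clock and nested sets of pages of that class,
$$U_1\subseteq U_2\subseteq\dots\subseteq U_c\subseteq V .$$
The records depend only on the requests, so the adversary knows them.

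The secret is a *placement*: a list of distinct pages $y_1,\dots,y_c$ with $y_i\in U_i$. The cached pages of the class are $V\setminus\{y_1,\dots,y_c\}$. Their number, $|V|-c$, is the *size* of the class.

Put $a_i=|U_i|-i+1$. Because the sets are nested, every choice of $y_1,\dots,y_{i-1}$ leaves $a_i$ choices for $y_i$. So there are $\prod_i a_i$ placements, and drawing each entry uniformly in turn gives a uniform placement. Between requests every $a_i$ will be at least 2.

**Algorithm** Clock-Partition: *Each class starts with $V$ equal to its cached pages, with $c=0$, and with its clock at 0. A request to $p$ is* soft *if $p$ lies in the set $V$ of its class, and* hard *otherwise.*

1. *On a soft request, work in the class of $p$ and set $z=p$. For $i=1,\dots,c$ in order, if $y_i=z$, redraw $y_i$ uniformly from $U_i\setminus\{p,y_1,\dots,y_{i-1}\}$ and set $z$ to the new $y_i$. If $z\ne p$ at the end, evict $z$ and load $p$. In either case, delete $p$ from every $U_i$.*

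2. *On a hard request, run the clocks of all classes of positive size at unit speed, until the clock of some class $j$ reads $w_j$. Take the least such $j$ and reset its clock. In class $j$, append $U_{c+1}=V$ and evict a uniformly random cached page, which becomes $y_{c+1}$. Then load $p$ and add it to the set $V$ of its class.*

3. *After either step, while some class has an index with $a_i=1$, remove the pages of $U_i$ from $V$ and from the later sets. Discard the first $i$ sets and entries, and renumber.*

In step 3 we have $|U_i|=i$, so $U_i=\{y_1,\dots,y_i\}$. The step merely forgets pages known to be absent, and it leaves the remaining values of $a$ unchanged.

**Theorem 2** *With $\ell$ classes,* Clock-Partition *is lazy and has ratio $\min\{\ell H_k,H_{k+\ell,\ell}\}$ against timing adversaries.*

We may fix the adversary's coins, so that the bits determine the requests. The proof uses three lemmas. The first shows that the bits never help in guessing the cache.

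**Lemma 3** *The algorithm is lazy and maintains valid placements. After each request, given all the bits so far, the placements of the classes are independent and uniform.*

**Proof.** We use induction. A hard request always misses, so its bit conveys nothing, and step 2 extends a uniform placement by a uniform entry. In step 3 the first $i$ entries always exhaust $U_i$, so the remaining entries form a uniform placement for the reduced sets.

A soft request involves only one class. Write $y$ for its old placement and $y'$ for the new one. Just before index $i$ is processed, we claim that
$$\{p,y'_1,\dots,y'_{i-1}\}=\{y_1,\dots,y_{i-1}\}\cup\{z\},\qquad z\notin\{y_1,\dots,y_{i-1}\}.\tag{2}$$
This is true for $i=1$. If $y_i\neq z$, both sides gain $y_i$. If $y_i=z$, both sides gain the redrawn page, which lies in neither and becomes the new $z$. This proves (2).

At the end, $z\ne p$ exactly when $p$ was among the $y_i$, that is, on a miss. In that case (2) says that $z$ is cached, and that exchanging it for $p$ yields the cache described by $y'$.

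Next we find the distribution of $y'$ without conditioning on the new bit. Condition on the first $i-1$ entries of both $y$ and $y'$. Then $y_i$ is uniform on $S=U_i\setminus\{y_1,\dots,y_{i-1}\}$.

- If $p\notin U_i$, then by nesting nothing has been redrawn, and $y_i'=y_i$.
- If $p\in U_i$, then $z\in S$ by (2) and nesting. The algorithm keeps $y_i$ unless it equals $z$, in which case it redraws from $S\setminus\{z\}$. This set is nonempty because $a_i\ge2$.

In both cases $y_i'$ is uniform on $U_i\setminus\{p,y'_1,\dots,y'_{i-1}\}$. Hence $y'$ has the uniform distribution $\mu$ on placements avoiding $p$. These are exactly the placements of the new record.

Given a hit, $y$ is uniform among placements avoiding $p$, and $y'=y$. So the conditional distribution of $y'$ is again $\mu$. If a miss has positive probability, the distribution given a miss must then be $\mu$ as well, since the two conditional distributions average to $\mu$. ■

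For a hard request $e$, let $w_e$ be the weight of the class that evicts. Let $s_e$ be that class's size just before the eviction.

**Lemma 4** *The algorithm's expected cost is at most $\mathbf E\big[\sum_e w_eH_{s_e}\big]+kw_{\max}$.*

**Proof.** The weight loaded exceeds the weight evicted by at most $kw_{\max}$, so we count evictions. Let $\Phi\ge 0$ be the sum, over classes $j$, of $w_j\sum_i(H_{a_i}-1)$. Initially $\Phi=0$.

By Lemma 3, a soft request to $p$ in class $j$ misses with conditional probability
$$1-\prod_{i:\,p\in U_i}\Big(1-\frac1{a_i}\Big)\le\sum_{i:\,p\in U_i}\frac1{a_i}.$$
A miss evicts weight $w_j$, and step 1 lowers $\Phi$ by exactly $w_j$ times the right side. So decreases in $\Phi$ pay for soft requests in expectation.

A hard request evicts weight $w_e$ and creates an index with $a=s_e$. This raises $\Phi$ by $w_e(H_{s_e}-1)$. Step 3 never raises $\Phi$. Summing proves the lemma. ■

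Let $\tau$ be the total time that elapses in step 2. The hard evictions from class $j$ cut the running time of its clock into *periods* of length $w_j$, followed by one unfinished period of length at most $w_j$.

**Lemma 5** *Every request sequence satisfies $\tau\le cost_{\rm OPT}+(k+\ell)w_{\max}$.*

**Proof.** Fix the sequence, and let $next(x)$ be the index of the next unserved request to $x$. Append one fictitious request to every page, so that these indices are finite and distinct.

For each record define the *greedy placement*, whose $i$th entry is the available page of $U_i$ with the largest $next$. Let $C_j$ be the set of class-$j$ pages cached under this placement. We check that $C_j$ evolves by Belady's rule [Bel66].

- On a soft request, $p$ has the smallest $next$ of all pages. Since every $a_i\geq2$, the greedy placement avoids $p$, and deleting $p$ from the $U_i$ does not change it. So $C_j$ is unchanged, and it contains $p$ if $p$ is in class $j$.
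- A hard eviction from class $j$ removes the page of $C_j$ with the largest $next$. The requested page then joins the set for its own class.
- Step 3 does not change $C_j$.

Let $O_j$ be the class-$j$ pages in the optimal cache, and put
$$\psi_j=\max_\theta\Big(|\{x\in C_j:next(x)\ge\theta\}|-|\{x\in O_j:next(x)\ge\theta\}|\Big).$$
This is a nonnegative integer, initially 0. We process request number $t$, to page $p$, in three stages.

First the optimum moves, so that it holds $p$. Each of its evictions from class $j$ raises $\psi_j$ by at most 1, and its loads do not raise $\psi_j$.

Second, if the request is hard, the clocks run. The sets $C_j$ together hold $k$ pages with $next>t$, while the sets $O_j$ hold at most $k-1$. So some class has $\psi_j\ge1$, and that class has positive size and a running clock. The ensuing eviction raises no $\psi_j$. If the evicting class has $\psi_j\geq1$, the eviction lowers it: the difference drops by 1 for every $\theta$ up to the evicted page's $next$, and it is nonpositive for larger $\theta$.

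Third, $p$ is served and $next(p)$ is updated. Now $p$ is in both caches and cancels at every threshold. All other pages have $next>t$, so the new maximum equals the old maximum over $\theta>t$. Thus no $\psi_j$ rises.

Call a period of class $j$ *charged* if $\psi_j\geq1$ at some moment while its clock runs. By the second stage, the charged periods of all classes cover the whole time $\tau$. In a finished charged period $\psi_j$ decreases, at the closing eviction if not earlier. So class $j$ has no more finished charged periods than the optimum has evictions from class $j$.

Therefore $\tau$ is at most $\ell w_{\max}$ plus the weight evicted by the optimum. That weight is at most $cost_{\rm OPT}+kw_{\max}$. ■

**Proof of Theorem 2.** Class $j$ makes at most $\tau/w_j$ hard evictions, so $\sum_e w_eH_{s_e}\le\ell H_k\tau$.

For the other bound, let $k_j(u)$ be the size of class $j$ at elapsed time $u$, so that $\sum_jk_j(u)=k$. A class shrinks only at its own hard evictions. Hence after eviction $e$ from class $j$, we have $k_j(u)+1\ge s_e$ throughout the following period. That period has length $w_j$ unless $e$ is the last hard eviction of the class. It follows that
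$$\sum_e w_eH_{s_e}\le\int_0^\tau\sum_jH_{k_j(u)+1}\,du+\ell w_{\max}H_k\le H_{k+\ell,\ell}\,\tau+\ell w_{\max}H_k .$$
Lemmas 4 and 5 complete the proof. ■

### 3.2 The lower bound

Clock-Partition hides which pages of a class are missing, but it makes no attempt to hide how many. We now show that, when the weights are far apart, such attempts gain almost nothing.

**Theorem 6** *For $1\le \ell\le k$ and $\delta>0$, there is an instance with $k+1$ pages and $\ell$ classes on which every algorithm has ratio at least $(1-\delta)H_{k,\ell}$ against timing adversaries. The algorithm need not be lazy or full.*

Our adversaries work in *ticks*. In each tick the adversary assigns probabilities to the points, summing to at most 1, and accordingly makes one request or none. The algorithm's cache at a tick is what it holds after all its moves following the previous request.

Suppose all points of a set $G$ receive a common probability in each tick. The *exposure* $X_G$ is the sum of this probability over the ticks.

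**Lemma 7** *Divide the run into phases. Each phase begins by naming $g$ points of $G$, based on the past, and ends when all of them have been requested. The number $N$ of completed phases satisfies $H_g\,\mathbf E[N]\le\mathbf E[X_G]$.*

**Proof.** When $u$ named points are still awaited, let $Y=(N+1)H_g-H_u$. Initially $Y=0$. In a tick with common probability $\lambda$, it rises by $1/u$ with probability $u\lambda$ and is otherwise unchanged. So $\mathbf E[Y]=\mathbf E[X_G]$ at the end, and $Y\ge NH_g$. ■

Choose $k_1,\dots,k_\ell\ge1$ with sum $k$ and with $\sum_jH_{k_j}=H_{k,\ell}$. The *ladder with step $M$* has $k_1+1$ pages in class 1 and $k_j$ pages in each class $j\geq2$. Its weights satisfy $w_{j+1}=Mw_j$, where $M\geq2$.

**Lemma 8** *On the ladder, if class $j$ has exposure $X_j$, then*
$$H_{k,\ell}\,\mathbf E[cost_{\rm OPT}]\le\Big(1+\frac1M\Big)\sum_jw_j\,\mathbf E[X_j]+\zeta .$$

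**Proof.** Off-line strategy $j$ keeps its hole in class $j$, on the named page that the current phase requests last. In an unfinished phase it uses a named page that is never requested.

For $j=1$, each phase names the $k_1$ pages other than the one that closed the previous phase. (The first phase names any $k_1$.) The hole moves once per phase, at cost $w_1$.

For $j\ge2$, each phase names all $k_j$ pages. To serve the closing request, the strategy evicts a page of class 1. It then reloads that page, evicting the page chosen for the next phase. This costs $w_j+w_1\le(1+1/M)w_j$ per phase.

In both cases Lemma 7 gives $H_{k_j}\mathbf E[cost_{\rm OPT}]\le(1+1/M)w_j\mathbf E[X_j]+\zeta$. Sum over $j$. ■

The adversary must therefore spend nearly all its weighted exposure on classes where it causes misses. It does so by staying with a light class while that class misses often enough, and otherwise passing its time to the heavier ones.

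**Proof of Theorem 6.** Fix $\varepsilon<1/\ell$ with $1/\varepsilon$ an integer. Let $K\ge k+1$ be a large integer, chosen below. Use the ladder with $M=K^2$ and $w_j=M^j$.

To *probe* class $j$ is to spend one tick giving each of its pages probability $1/w_j$. The adversary makes $T$ probes, so $\sum_jw_jX_j=T$.

The probes are chosen by controllers $1,\dots,\ell$, and every tick is first offered to controller 1. A controller $j<\ell$ repeats the following cycle on the ticks it receives.

- It runs a *test* of $Kw_j$ probes of class $j$. The test *passes* if these produce at least $(1-\varepsilon)K$ misses.
- If the test fails, the controller takes a *recess*, handing its next $Kw_j/\varepsilon$ ticks to controller $j+1$.

Controller $\ell$ probes class $\ell$ with every tick it receives. We claim that
$$\mathbf E[cost_A]\ge(1-\varepsilon)(1-\ell\varepsilon)T-\zeta.\tag{3}$$
In proving this we may assume $\mathbf E[cost_A]\le T$.

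At each tick let $h$ be the heaviest class with a missing page. Such a class exists because there are $k+1$ pages. Let $b_j$ count the ticks that reach controller $j$ while $h<j$. Clearly $b_1=0$.

To bound $b_{j+1}$, consider a recess of controller $j$ in which some handed tick has $h\le j$. The failed test before it is of at least one of three kinds.

(a) *Some tick of the test has $h>j$.* Between that tick and the recess tick with $h\le j$, the algorithm loads a page of weight at least $Mw_j$. Different cycles of controller $j$ occupy disjoint time intervals. So there are at most $cost_A/(Mw_j)$ such tests.

(b) *At least $\varepsilon Kw_j/2$ ticks of the test have $h<j$.* There are at most $2b_j/(\varepsilon Kw_j)$ such tests.

(c) *More than $(1-\varepsilon/2)Kw_j$ ticks of the test have $h=j$.* We show that a test is unlikely to fail in this way. For any test, designate one missing class-$j$ page before each of its ticks with $h=j$. Let $Z$ be the sum, over those ticks, of
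$$\mathbf 1[\text{the designated page is requested}]-1/w_j .$$
There are at most $Kw_j$ terms. They are martingale differences of variance at most $1/w_j$, so $\mathbf E[Z^2]\le K$. A failed test of kind (c) has $Z<-\varepsilon K/2$, which has probability at most $4/(\varepsilon^2K)$. At most $T/(Kw_j)$ tests finish, so the expected number of this kind is at most $4T/(\varepsilon^2K^2w_j)$.

Each recess contributes at most $Kw_j/\varepsilon$ to $b_{j+1}$. Therefore
$$\mathbf E[b_{j+1}]\le\frac{\mathbf E[cost_A]}{\varepsilon K}+\frac2{\varepsilon^2}\mathbf E[b_j]+\frac{4T}{\varepsilon^3K}\le\frac2{\varepsilon^2}\mathbf E[b_j]+\frac{5T}{\varepsilon^3K}.$$
Taking $K\ge5\varepsilon^{-4}(2/\varepsilon^2)^\ell$ gives $\mathbf E[b_\ell]\le\varepsilon T$.

Now we count the ticks for which the algorithm pays. Apart from a controller's last test, each failed test is followed by a complete recess $1/\varepsilon$ times as long. So the failed and unfinished tests of controller $j$ use at most $\varepsilon T+Kw_j$ ticks. Discard these for every $j<\ell$, along with the ticks counted by $b_\ell$. In expectation at least $(1-\ell\varepsilon)T-\zeta$ ticks remain.

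Each remaining tick belongs to a passed test, or it probes class $\ell$ while a page of that class is missing. The misses of a passed test cost at least $1-\varepsilon$ times its length. A probe of the second type has conditional expected miss cost at least $w_\ell\cdot(1/w_\ell)=1$. This proves (3).

Combine (3) with Lemma 8 and let $T\to\infty$. The ratio is at least
$$\frac{(1-\varepsilon)(1-\ell\varepsilon)}{1+1/M}\,H_{k,\ell},$$
which is at least $(1-\delta)H_{k,\ell}$ for small enough $\varepsilon$. ■

### 3.3 Moderate weights

Theorem 6 uses enormous weights to obtain the sharp constant and to defeat decoys. For full algorithms, a much simpler adversary shows that weights differing by factors of two already have the same effect, up to a constant.

**Theorem 9** *Let $W\geq1$ and $\ell=\min\{k,\,1+\lfloor\log_2W\rfloor\}$. For any weights in $[1,W]$, some lazy algorithm has ratio at most $4H_{k,\ell}$. On some instance with weights in $[1,W]$, every full algorithm has ratio at least $H_{k,\ell}/24$.*

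**Remark.** We have $H_{k,\ell}=\Theta(\ell\log(2k/\ell))$. So for weights between 1 and $k$, the timing bit changes the best ratio of a lazy algorithm from $\Theta(\log k)$ to $\Theta(\log^2k)$.

**Proof.** If $\ell=k$, use a deterministic $k$-competitive algorithm. Otherwise round the weights down to powers of two and run Clock-Partition. Its ratio is at most $2H_{k+\ell,\ell}\le2(H_{k,\ell}+\ell)\le4H_{k,\ell}$.

For the lower bound, take the ladder with $w_j=2^{j-1}$ and put $n=k+1$. The adversary works in *epochs*, each ending at its first miss. An epoch starts at level 1. At level $s$, every page in classes $1,\dots,s$ receives probability $1/n$ per tick. After $2n$ ticks at a level $s<\ell$, the adversary moves to level $s+1$. It stays at level $\ell$ until a miss, which takes $n$ ticks in expectation.

Fix an epoch, and let $h^*$ be the heaviest class occupied by the hole at any of its ticks. There is only one hole, and the epoch ends with a miss. So every page missing at one of its ticks is loaded by its end, and the epoch costs the algorithm at least $w_{h^*}$.

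Let $r_s$ be the probability of reaching level $s$, and put $r_0=0$. To reach level $s\ge2$ with $h^*<s$, the hole must escape $2n$ ticks in each of which it is requested with probability $1/n$. Since $(1-1/n)^{2n}<1/4$,
$$r_s\le\Pr[h^*\ge s]+r_{s-1}/4 .$$
This also holds for $s=1$. Multiplying by $w_s$ and summing gives
$$\sum_sw_sr_s\le2\,\mathbf E[w_{h^*}]+\tfrac12\sum_sw_sr_s,$$
so $\sum_sw_sr_s\le4\,\mathbf E[w_{h^*}]$.

A tick at level $s$ adds at most $2w_s/n$ to $\sum_jw_jX_j$. A level, once reached, lasts at most $2n$ ticks in expectation. Hence the epoch adds at most $4\sum_sw_sr_s\le16\,\mathbf E[w_{h^*}]$ in expectation. Summing over epochs and applying Lemma 8 with $M=2$ gives
$$H_{k,\ell}\,\mathbf E[cost_{\rm OPT}]\le24\,\mathbf E[cost_A]+\zeta.$$
Every epoch costs at least 1, so the bound follows as the number of epochs grows. ■

### 3.4 General metrics

The *aspect ratio* of a metric is its largest distance divided by its smallest positive distance. In weighted paging the damage is only logarithmic in the range of the weights. In general metrics it is linear in the aspect ratio.

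**Theorem 10** *On every metric of aspect ratio $\Delta$, some lazy $k$-server algorithm has ratio $\Delta H_k$ against timing adversaries. Conversely, let $n=k+1$, let $\Delta$ be an integer with $2\le\Delta\le n/2$, and let $s=\lfloor n/\Delta\rfloor$. On some $n$-point metric of aspect ratio $\Delta$, every full algorithm has ratio at least $\Delta H_{s-1}/4$.*

**Remark.** For $2\le\Delta\le\sqrt k$, both bounds are $\Theta(\Delta\log k)$. Taking $\Delta=\lfloor n/2\rfloor$ gives an $n$-state task system with ratio at least $(n-1)/8$. So the polylogarithmic guarantee for general metrics is lost once the adversary learns whether each task struck the occupied state.

**Proof.** For the upper bound, ignore the distances and run Clock-Partition with one class.

For the lower bound, split the points into $\Delta$ clusters of at least $s$ points each. Distances are 1 within a cluster and $\Delta$ between clusters.

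Again an epoch ends at its first miss. Its *home* is the cluster where the previous miss occurred, or the cluster of the initial hole for the first epoch. For its first $D=\lceil n\ln\Delta\rceil$ ticks, each home point receives probability $1/n$. After that, every point receives probability $1/n$.

Fix an epoch other than the first. Charge to it the movement from the service of the previous miss up to, but excluding, the service of its own miss. Let $\pi$ be the probability that the hole is away from home at some tick of the epoch. The hole must leave the point of the previous miss, and leaving home costs $\Delta$. So the expected charge is at least $\max\{1,\Delta\pi\}$.

The epoch's expected exposure, summed over clusters, has three parts.

- Each of the first $D$ ticks with the hole at home ends the epoch with probability $1/n$. There are at most $n$ such ticks in expectation, and they contribute at most 1.
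- Those of the first $D$ ticks with the hole away contribute at most $\pi D/n\le\pi(1+\ln\Delta)\le\Delta\pi$.
- The epoch outlasts $D$ ticks with probability at most $\pi+(1-1/n)^D\le\pi+1/\Delta$. It then runs for $n$ more ticks in expectation, each adding $\Delta/n$. This contributes at most $\Delta\pi+1$.

The total, $2+2\Delta\pi$, is at most four times the expected charge.

An off-line strategy can keep its hole in any one cluster $G$, like strategy 1 of Lemma 8. Each phase names $|G|-1\ge s-1$ points and costs 1. By Lemma 7,
$$H_{s-1}\,\mathbf E[cost_{\rm OPT}]\le\mathbf E[X_G]+\zeta.$$
Summing over clusters gives $\Delta H_{s-1}\mathbf E[cost_{\rm OPT}]\le4\,\mathbf E[cost_A]+\zeta$. Let the number of epochs grow. ■

## 4 Proposed problems

### 4.1 The exact ratio

For $1<\ell<k$, bound (1) leaves a gap of at most $\ell^2/k$. We conjecture that $\rho(k,\ell)=H_{k,\ell}$. The loss in Theorem 2 arises when a class gains a page just before its clock expires, so that its eviction is priced at a size it held only briefly. An exact algorithm may have to make new pages eligible for eviction gradually.

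### 4.2 Decoys

The lower bounds of Theorems 9 and 10 are proved only for full algorithms. These include all lazy algorithms and all task system algorithms, but not a cache that leaves a slot empty to mislead its clients. Theorem 6 limits the value of such decoys when the weights are far apart. We do not know whether they save more than a constant factor for moderate weights.

### 4.3 Optional paging

The proposal [Bur99] also considers paging in which a request may be refused for a fee, and it seeks $r$-unfair ratio $O(1+(\log k)/r)$. Here a refused request can reveal that a page is absent while leaving it absent, so the argument of Lemma 3 does not apply. The best unfair ratio against a timing adversary remains to be determined.

## 5 Summary of results

The table gives worst-case ratios. A dagger marks a lower bound proved for full algorithms only.

| problem | oblivious adversary | timing adversary |
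|---|---|---|
| paging | $H_k$ | $H_k$ |
| $\ell\le k$ weights | $\Theta(\log k)$ | between $H_{k,\ell}$ and $H_{k,\ell}+\ell^2/k$ |
| arbitrary weights | $\Theta(\log k)$ | $k$ |
| weights in $[1,k]$ | $\Theta(\log k)$ | $\Theta(\log^2k)$ † |
| $k+1$ points, aspect ratio $2\le\Delta\le\sqrt k$ | $O(\log^2k)$ | $\Theta(\Delta\log k)$ † |
| task systems on $n$ states | $\Theta(\log^2n)$ | $\Theta(n)$ |

## References

[BBBT97] Y. Bartal, A. Blum, C. Burch, and A. Tomkins. A polylog(n)-competitive algorithm for metrical task systems. In *Proc ACM Symposium on Theory of Computing*, 1997.

[BBN12] N. Bansal, N. Buchbinder, and J. Naor. A primal-dual randomized algorithm for weighted paging. *J of the ACM*, 59(4), 2012.

[BCK+22] N. Bansal, C. Coester, R. Kumar, M. Purohit, and E. Vee. Learning-augmented weighted paging. In *Proc ACM-SIAM Symposium on Discrete Algorithms*, 2022. arXiv:2011.09076.

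[BCLL21] S. Bubeck, M. Cohen, J. Lee, and Y. T. Lee. Metrical task systems on trees via mirror descent and unfair gluing. *SIAM J Computing*, 50(3), 2021.

[BCR23] S. Bubeck, C. Coester, and Y. Rabani. The randomized k-server conjecture is false! In *Proc ACM Symposium on Theory of Computing*, 2023.

[BDBK+94] S. Ben-David, A. Borodin, R. Karp, G. Tardos, and A. Wigderson. On the power of randomization in on-line algorithms. *Algorithmica*, 11(1):2–14, 1994.

[Bel66] L. Belady. A study of replacement algorithms for a virtual-storage computer. *IBM Systems Journal*, 5(2):78–101, 1966.

[BLS92] A. Borodin, N. Linial, and M. Saks. An optimal on-line algorithm for metrical task system. *J of the ACM*, 39(4):745–763, 1992.

[BR20] S. Bubeck and Y. Rabani. Parametrized metrical task systems. In *Proc APPROX/RANDOM*, 2020. arXiv:1904.03874.

[Bur99] C. Burch. On-line algorithms for expert advice and task systems. Thesis proposal, February 1999.

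[CKPV91] M. Chrobak, H. Karloff, T. Payne, and S. Vishwanathan. New results on server problems. *SIAM J Discrete Mathematics*, 4(2):172–181, 1991.

[FKL+91] A. Fiat, R. Karp, M. Luby, L. McGeoch, D. Sleator, and N. Young. Competitive paging algorithms. *J of Algorithms*, 12:685–699, 1991.

[MMS90] M. Manasse, L. McGeoch, and D. Sleator. Competitive algorithms for server problems. *J of Algorithms*, 11:208–230, 1990.

[MS91] L. McGeoch and D. Sleator. A strongly competitive randomized paging algorithm. *Algorithmica*, 6:816–825, 1991.

[You94] N. Young. The k-server dual and loose competitiveness for paging. *Algorithmica*, 11:525–541, 1994.
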